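\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ipe}{\mathrm{IP}_{\eps}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\me}[3]{\langle #1|\,#2\,|#3\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Distributed quantum inner product estimation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
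Two parties hold copies of unknown states $\rho$ and $\sigma$ on $\C^d$, communicate classically, and want to know $\Tr(\rho\sigma)$ to within $\eps$. Anshu, Landau and Liu proved that this takes $\Theta(\max\{1/\eps^2,\sqrt d/\eps\})$ copies, whether the parties are limited to non-adaptive single-copy measurements or may use any interactive protocol. We give a short, self-contained proof of their theorem. For the lower bound, a shared random rotation turns the mean output of a protocol into a function of one real variable. Two bounds on the derivative of this function give the two terms of the maximum. No symmetric subspace, cloning channel or auxiliary decision problem is needed, and the bound holds even for real pure states and PPT measurements. For the upper bound we keep the original algorithm, and replace its fourth-moment calculation by the inclusion of one subspace in another.
\end{abstract}

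\section{Introduction}

The subject of this paper is \emph{distributed quantum inner product estimation}. Alice holds $\rho^{\otimes k}$ and Bob holds $\sigma^{\otimes k}$, where $\rho,\sigma$ are unknown states on $\C^d$. They must approximate $\Tr(\rho\sigma)$ by local operations and classical communication (LOCC). The task arises when one compares the outputs of two quantum devices that have no quantum link~\cite{EVB20}.

The problem can be posed in several models. In the most restrictive one, the parties use shared randomness to fix all measurements in advance, measure one copy at a time, and each send a single message to a referee (simultaneous message passing). In the most permissive one, each party may act jointly on all of its copies, and there is no limit on the classical interaction. Anshu, Landau and Liu~\cite{ALL22} showed that the two models have the same sample complexity. We reprove their theorem, with explicit constants.

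\begin{theorem*}[Main result]
Let $d\ge2$, $0<\eps<1/2$ and $K=\max\{1/\eps^2,\sqrt d/\eps\}$. To estimate $\Tr(\rho\sigma)$ within $\eps$ with probability at least $2/3$, it is enough to have $131K$ copies, non-adaptive single-copy measurements and simultaneous message passing. Every LOCC protocol for this task needs at least $K/90$ copies.
\end{theorem*}

This covers all nontrivial parameters: if $d=1$ or $\eps\ge1/2$, a constant answer is always correct. The proof compares with the original as follows.

\begin{itemize}
\item The lower bound in~\cite{ALL22} has four stages. First, Chiribella's relation between estimation and cloning~\cite{Chi11} gives an $\Omega(\sqrt d)$ bound for a decision problem. Second, the factor $1/\eps$ is gained through two more decision problems, using phase averaging, a state conversion and a Chernoff bound. Third, an anticoncentration argument leads back to estimation. Fourth, a separate instance gives $\Omega(1/\eps^2)$. Here all four stages are replaced by one lemma (Lemma~\ref{lem:slope}), proved with the product rule and the Cauchy--Schwarz inequality.

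\item The upper bound uses the algorithm of~\cite{ALL22}, itself a variant of the one in~\cite{EVB20}. The delicate point in its analysis is the dependence between two vectors of a random basis. We handle it with a one-line operator inequality (Eq.~\eqref{eq:inclusion}).

\item The shorter proof gives slightly more. The lower bound holds for real pure states, and for all measurements with positive partial transpose (PPT), a class that contains the separable measurements treated in~\cite{ALL22}.
\end{itemize}

The whole proof is in Sections~\ref{sec:lower} and~\ref{sec:upper}, and it relies on no result of~\cite{ALL22}.

\section{Overview}

We keep the notation of~\cite{ALL22} for the problem.

\begin{definition}[Inner product estimation, $\ipe$]
A protocol solves $\ipe$ with $k$ copies if, for all states $\rho,\sigma$ on $\C^d$, its output $w$ on input $\rho^{\otimes k}\otimes\sigma^{\otimes k}$ satisfies $\Pr[\,|w-\Tr(\rho\sigma)|\le\eps\,]\ge2/3$.
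\end{definition}

\subsection{Lower bounds by differentiation}

Take a protocol with output $\pm1$ and run it on real pure states $a,b$. If the parties first apply a common random rotation, the mean output is $h(\ip ab)$ for some function $h$. A protocol for $\ipe$ yields an $h$ that changes by a constant over an interval of length $O(\eps)$, so it is enough to bound $h'$.

There are two ways to change $\ip ab$. The first is to turn $b$ towards $a$. This moves $b^{\otimes k}$ at speed $\sqrt k$, and gives $k=\Omega(1/\eps^2)$.

The second is to tilt $a$ and $b$, by angles $s$ and $t$, towards a direction orthogonal to both. This adds a term $st$ to the inner product, so $h'$ is also a \emph{mixed second derivative} of the mean output. There are $d-2$ orthogonal directions to choose from, and all of them give the same number $h'$. After a partial transposition, these $d-2$ equal numbers are the real parts of distinct coordinates of one vector of length at most $4k$. Hence $|h'|\le4k/\sqrt{d-2}$, and $k=\Omega(\sqrt d/\eps)$.

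\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\eps<1/2$. If an LOCC protocol solves $\ipe$ with $k$ copies, even just on real pure states, then
\[
k\ge\frac1{9\pi^2\eps^2}\qquad\text{and}\qquad k\ge\frac{\sqrt{d-2}}{6\pi\eps}.
\]
\end{theorem}

\subsection{Counting collisions suffices}

In the algorithm, Alice and Bob measure their copies in a common random basis, and the referee counts pairs of equal outcomes. To control the variance, one must show that collisions at two different basis vectors $u_1,u_2$ have almost no positive correlation. Given $u_1$, the vector $u_2$ is uniform in $u_1^\perp$. The symmetric tensors in $u_1^\perp\otimes u_1^\perp$ form a subspace of the symmetric tensors in $\C^d\otimes\C^d$, and the two dimensions have ratio $\frac{d-1}{d+1}$. So conditioning on $u_1$ raises the chance of a collision at $u_2$ by a factor of at most $\frac{d+1}{d-1}$. Every other term in the variance can be bounded crudely.

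\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $0<\eps<1$. There is a simultaneous message protocol with shared randomness and non-adaptive single-copy measurements that solves $\ipe$ with $k\le131\max\{1/\eps^2,\sqrt d/\eps\}$ copies.
\end{theorem}

\section{Discussion}

Several ingredients of the lower bound are known. Averaging over a symmetry and relaxing LOCC to PPT is a standard combination, used for data hiding by Eggeling and Werner~\cite{EW02} and for property testing by Harrow~\cite{Har23}. Fanizza et al.~\cite{FRSCG20} use invariance to treat overlap estimation as a one-parameter problem. Tsang~\cite{Tsa11} uses the PPT condition to bound the Fisher information of LOCC measurements in interferometry, where it controls an off-diagonal matrix element much like the one in Eq.~\eqref{eq:key}. The $\sqrt k$ bound on the speed is the usual standard quantum limit. The step that is new, to our knowledge, is to express one derivative as $d-2$ equal mixed derivatives and bound them together.

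The closest short proof we know is that of Akresh and Beckey~\cite{AB26}, who obtain $\Omega(\sqrt{d/\eps})$ for single-copy purity testing by partial transposition. Their argument transposes individual copies, which is not allowed when a party measures its copies jointly. A permutation inequality of Chen, Gong and Ye~\cite{CGY24} can stand in for the cloning step of~\cite{ALL22}, but it leaves the other three stages in place. The extensions to LOCC with limited quantum communication~\cite{AS25} and to mixed-state decision problems under LOCC~\cite{GHYZ24} build on the original argument.

In the upper bound, the estimator, the grouping of terms in its second moment, and the idea of conditioning on one basis vector all come from~\cite{ALL22}. That paper then expands the conditional expectation and integrates the terms. Lee and Wadhwa~\cite{LW26} compute the corresponding moments exactly for purity estimation. Our contribution is the observation that Eq.~\eqref{eq:inclusion} makes the expansion unnecessary.

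Finally, \cite{ALL22} contains results beyond its main theorem, such as a multi-copy algorithm, an exact variance formula for pure states, and a bias bound $e^{k^2/d}-1$ for its decision problem. We do not reprove these.

\section{Lower bound against interactive protocols}\label{sec:lower}

We write $|x,y\rangle$ for $x\otimes y$, where $x\in(\C^d)^{\otimes k}$ belongs to Alice and $y\in(\C^d)^{\otimes k}$ to Bob. Let $e_1,\dots,e_d$ be the standard basis, and let $\Gamma$ denote transposition of Bob's whole system in this basis, so that $(X\otimes Y)^\Gamma=X\otimes Y^{\mathsf T}$. For every operator $T$ and all \emph{real} vectors $x,y,x',y'$,
\begin{equation}\label{eq:pt}
\me{x',y}{T}{x,y'}=\me{x',y'}{T^\Gamma}{x,y}.
\end{equation}

\subsection{From protocols to functions of one variable}

Consider an LOCC protocol with output $\pm1$ and POVM $\{M_+,M_-\}$. Its mean output is the expectation value of $T=M_+-M_-$. Along any complete record of random choices and measurement outcomes, the protocol applies a product Kraus operator. So $M_+$ and $M_-$ are sums, or limits of sums, of operators $X\otimes Y$ with $X,Y\ge0$. It follows that $\{M_+^\Gamma,M_-^\Gamma\}$ is also a POVM, and therefore, in operator norm,
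\begin{equation}\label{eq:ppt}
\|T\|\le1\qquad\text{and}\qquad\|T^\Gamma\|\le1.
\end{equation}
This is the PPT condition. It is the only property of LOCC that we use.

Now replace $T$ by the average of $(R^{\otimes2k})^{\mathsf T}\,T\,R^{\otimes2k}$ over a uniformly random real orthogonal $d\times d$ matrix $R$. This amounts to rotating both inputs by $R$ before running the protocol. As $R$ is real, the averaging commutes with $\Gamma$, so Eq.~\eqref{eq:ppt} still holds. Any two pairs of real unit vectors with the same inner product are related by an orthogonal matrix. Hence there is a function $h:[-1,1]\to\R$ such that
\begin{equation}\label{eq:profile}
\me{a^{\otimes k},b^{\otimes k}}{T}{a^{\otimes k},b^{\otimes k}}=h(\ip ab)\qquad\text{for all unit vectors }a,b\in\R^d.
\end{equation}

\subsection{Two bounds on the derivative}

\begin{lemma}\label{lem:slope}
Let $T$ be a Hermitian operator satisfying Eqs.~\eqref{eq:ppt} and~\eqref{eq:profile}. Then $h$ is smooth on $(-1,1)$, and for every $\theta\in(0,\pi)$,
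\[
\Big|\frac{\mathrm d}{\mathrm d\theta}h(\cos\theta)\Big|\le2\sqrt k\qquad\text{and}\qquad\sqrt{d-2}\;|h'(\cos\theta)|\le4k.
\]
\end{lemma}

\begin{proof}
For orthonormal vectors $x,e$, the product rule gives
\begin{equation}\label{eq:tangent}
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}(x\cos s+e\sin s)^{\otimes k}=\sum_{i=1}^kx^{\otimes(i-1)}\otimes e\otimes x^{\otimes(k-i)}.
\end{equation}
The $k$ terms are orthonormal, so this vector has length $\sqrt k$. For a fixed $x$, orthogonal choices of $e$ give orthogonal vectors.

Put $a=e_1$, $b=e_1\cos\theta+e_2\sin\theta$, $A=a^{\otimes k}$ and $B=b^{\otimes k}$. Then $h(\cos\theta)=\me{A,B}{T}{A,B}$ is smooth in $\theta$, so $h$ is smooth on $(-1,1)$. The derivative in $\theta$ is $2\re\me{A,B}{T}{A,\partial_\theta B}$, and $\|\partial_\theta B\|=\sqrt k$ by Eq.~\eqref{eq:tangent}. This proves the first bound.

For the second, assume $d\ge3$, fix $\theta$, and let $c=\cos\theta$. For $j\in\{3,\dots,d\}$, tilt both vectors towards $e_j$:
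\[
a(s)=a\cos s+e_j\sin s,\qquad b(t)=b\cos t+e_j\sin t.
\]
Their inner product is $c\cos s\cos t+\sin s\sin t$. At $s=t=0$ its first derivatives vanish and its mixed derivative is $1$. Let $A_j$ and $B_j$ be the derivatives of $a(s)^{\otimes k}$ and $b(t)^{\otimes k}$ at $0$. Substitute $a(s),b(t)$ into Eq.~\eqref{eq:profile} and apply $\partial_s\partial_t$ at $s=t=0$. The product rule gives two pairs of complex conjugate terms, and with Eq.~\eqref{eq:pt} we get
\begin{equation}\label{eq:key}
\begin{split}
h'(c)&=2\re\me{A_j,B_j}{T}{A,B}+2\re\me{A_j,B}{T}{A,B_j}\\
&=2\re\me{A_j,B_j}{(T+T^\Gamma)}{A,B}.
\end{split}
\end{equation}
By Eq.~\eqref{eq:tangent}, the $d-2$ vectors $A_j\otimes B_j$ are orthogonal and each has length $k$. Summing Eq.~\eqref{eq:key} over $j$ and applying Cauchy--Schwarz,
\[
(d-2)\,|h'(c)|\le2\,\Big\|\sum_{j=3}^dA_j\otimes B_j\Big\|\cdot\|T+T^\Gamma\|\le4k\sqrt{d-2}.\qedhere
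\]
\end{proof}

\subsection{Application to estimation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the protocol, and output $+1$ if its estimate exceeds $1/2$ and $-1$ otherwise. Let $h$ be the resulting function in Eq.~\eqref{eq:profile}. Take the angles $\theta_\pm=\frac\pi4\mp\frac{\pi\eps}2\in(0,\frac\pi2)$. Two real pure states at angle $\theta_\pm$ have
\[
\Tr(\rho\sigma)=\cos^2\theta_\pm=\tfrac12\pm\tfrac12\sin(\pi\eps),
\]
and $\frac12\sin(\pi\eps)>\eps$ because $0<\eps<1/2$. On every such pair the output is therefore $\pm1$, respectively, with probability at least $2/3$. Hence $h(\cos\theta_+)\ge1/3$ and $h(\cos\theta_-)\le-1/3$. The two angles differ by $\pi\eps$, so the mean value theorem gives a $\theta$ between them with
\[
\frac2{3\pi\eps}\le\Big|\frac{\mathrm d}{\mathrm d\theta}h(\cos\theta)\Big|\le|h'(\cos\theta)|.
\]
The two bounds of Lemma~\ref{lem:slope} now give the two bounds on $k$.
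\end{proof}

\section{Upper bound with single-copy measurements}\label{sec:upper}

The protocol is Algorithm~\ref{alg:collision}. We write $f=\Tr(\rho\sigma)\in[0,1]$.

\begin{algorithm}[ht]
\caption{The collision estimator of~\cite{ALL22}}\label{alg:collision}
\textbf{Input:} $k=Nm$ copies of $\rho$ for Alice and of $\sigma$ for Bob\\
\textbf{Output:} an estimate of $f$
\begin{algorithmic}[1]
\For{each of $N$ independent batches}
\State draw a Haar-random orthonormal basis $u_1,\dots,u_d$ of $\C^d$ from the shared randomness
\State Alice measures $m$ copies in this basis, with outcomes $x_1,\dots,x_m\in\{1,\dots,d\}$
\State Bob does the same, with outcomes $y_1,\dots,y_m$
\EndFor
\State both parties send all their outcomes to the referee
\State for each batch, the referee computes $g=\frac1{m^2}\sum_{i,j=1}^m\mathbf 1[x_i=y_j]$ and $w=(d+1)g-1$
\State \textbf{return} the average of the $N$ values of $w$
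\end{algorithmic}
\end{algorithm}

\subsection{Collision probabilities}

We need the textbook formula for the moments of a random vector, and include its standard Gaussian proof (see, e.g.,~\cite{Har13}). For a subspace $V\subseteq\C^d$, let $\Pi_V^t$ be the orthogonal projector onto the permutation-invariant vectors of $V^{\otimes t}$.

\begin{lemma}\label{lem:moments}
If $v$ is a uniformly random unit vector in a subspace $V$ of dimension $n$, then
\[
\E\proj v^{\otimes t}=\frac{t!}{n(n+1)\cdots(n+t-1)}\,\Pi_V^t.
\]
\end{lemma}

\begin{proof}
Identify $V$ with $\C^n$. Let $z$ have independent standard complex Gaussian coordinates, so that $\E z_i^p\bar z_i^q=p!\,\delta_{pq}$. Then $\E z_{i_1}\cdots z_{i_t}\bar z_{j_1}\cdots\bar z_{j_t}$ is the number of permutations that rearrange $(j_1,\dots,j_t)$ into $(i_1,\dots,i_t)$. Thus $\E\proj z^{\otimes t}$ is the sum of all permutation operators, which is $t!\,\Pi_V^t$. Finally, $z/\|z\|$ is uniform and independent of $\|z\|$, and $\E\|z\|^{2t}=n(n+1)\cdots(n+t-1)$ because $\|z\|^2$ has the Gamma distribution with shape $n$.
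\end{proof}

The next lemma concerns one batch. Probabilities are over both the basis and the outcomes.

\begin{lemma}\label{lem:collisions}
Let $m\ge2$ and $\mu=\frac{1+f}{d+1}$.
\begin{enumerate}
\item[(a)] $\Pr[x_1=y_1]=\mu$.
\item[(b)] Any $t$ given outcomes among the $2m$ are all equal with probability at most $t!/(d+1)^{t-1}$.
\item[(c)] $\Pr[x_1=y_1\ne x_2=y_2]\le(1+\frac1d)\mu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the $t$ outcomes come from the states $\tau_1,\dots,\tau_t\in\{\rho,\sigma\}$. Each basis vector is uniform in $\C^d$, so by Lemma~\ref{lem:moments} the outcomes are all equal with probability
\[
d\,\E\prod_{i=1}^t\me{u_1}{\tau_i}{u_1}=\frac{t!}{(d+1)\cdots(d+t-1)}\Tr\big(\Pi^t_{\C^d}\,(\tau_1\otimes\dots\otimes\tau_t)\big).
\]
The trace is at most $1$, which gives (b). Since $\Pi^2_{\C^d}=(I+\mathrm{SWAP})/2$, we have $\Tr(\Pi^2_{\C^d}(\rho\otimes\sigma))=(1+f)/2$, which gives (a).

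For (c), put $F(u)=\me u\rho u\me u\sigma u$. The probability in question is $d(d-1)\E[F(u_1)F(u_2)]$. Given $u_1$, the vector $u_2$ is uniform in the $(d-1)$-dimensional space $u_1^\perp$. Moreover $\Pi^2_{u_1^\perp}\le\Pi^2_{\C^d}$, since the range of the first projector lies in the range of the second. So Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:inclusion}
d(d-1)\,\E[F(u_2)\mid u_1]=2\Tr\big(\Pi^2_{u_1^\perp}(\rho\otimes\sigma)\big)\le2\Tr\big(\Pi^2_{\C^d}(\rho\otimes\sigma)\big)=1+f.
\end{equation}
As $F\ge0$, the probability is at most $(1+f)\E F(u_1)=(1+f)\mu/d=(1+\frac1d)\mu^2$.
\end{proof}

\subsection{Analysis of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=\min\{d,\lceil\sqrt d/\eps\rceil\}\ge2$. By Lemma~\ref{lem:collisions}(a), $\E g=\mu$, and so $\E w=f$.

The second moment $\E g^2$ is the average of $\Pr[x_i=y_j,\ x_{i'}=y_{j'}]$ over all $i,j,i',j'$. A fraction $1/m^2$ of these events involve two outcomes, and a fraction at most $2/m$ involve three. The others involve four outcomes, which are either all equal or as in Lemma~\ref{lem:collisions}(c). Parts (b) and (c) therefore give
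\[
\E g^2\le\frac1{m^2}\cdot\frac2{d+1}+\frac2m\cdot\frac6{(d+1)^2}+\frac{24}{(d+1)^3}+\Big(1+\frac1d\Big)\mu^2.
\]
Subtract $\mu^2$ and multiply by $(d+1)^2$. Since $f\le1$ and $2\le m\le d$,
\[
\Var(w)\le\frac{2(d+1)}{m^2}+\frac{12}m+\frac{28}d\le\frac{43d}{m^2}.
\]
With $N=\lceil129d/(m^2\eps^2)\rceil$ batches, the returned average has variance at most $\eps^2/3$. By Chebyshev's inequality it is within $\eps$ of $f$ with probability at least $2/3$. Finally, $\min\{d,\sqrt d/\eps\}\le m\le2\sqrt d/\eps$, so
\[
k=Nm\le m+\frac{129d}{m\eps^2}\le131\max\Big\{\frac1{\eps^2},\frac{\sqrt d}\eps\Big\}.\qedhere
\]
\end{proof}

The two theorems together give the result of Anshu, Landau and Liu.

\begin{theorem}[Main result, restated]
Let $d\ge2$, $0<\eps<1/2$ and $K=\max\{1/\eps^2,\sqrt d/\eps\}$. In every model from non-adaptive single-copy measurements with simultaneous messages up to unrestricted LOCC, the sample complexity of $\ipe$ lies between $K/90$ and $131K$.
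\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The lower bound follows from Theorem~\ref{thm:lower}: if $d=2$ then $K=1/\eps^2$, if $d\ge3$ then $d-2\ge d/3$, and both $9\pi^2$ and $6\sqrt3\,\pi$ are less than $90$.
\end{proof}

\begin{thebibliography}{FRS{$^+$}20}

\bibitem[AB26]{AB26}
O.~Akresh and J.~Beckey. Tight bounds for purity and product testing from partial transposition. arXiv:2608.27217, 2026.

\bibitem[ALL22]{ALL22}
A.~Anshu, Z.~Landau and Y.~Liu. Distributed quantum inner product estimation. In \emph{STOC 2022}, pp.~44--51. arXiv:2111.03273.

\bibitem[AS25]{AS25}
S.~Arunachalam and L.~Schatzki. Generalized inner product estimation with limited quantum communication. In \emph{STACS 2025}. arXiv:2410.12684.

\bibitem[CGY24]{CGY24}
S.~Chen, W.~Gong and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105, 2024.

\bibitem[Chi11]{Chi11}
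G.~Chiribella. On quantum estimation, quantum cloning and finite quantum de Finetti theorems. In \emph{Theory of Quantum Computation, Communication, and Cryptography (TQC 2010)}. Springer, 2011.

\bibitem[EVB{$^+$}20]{EVB20}
A.~Elben, B.~Vermersch, R.~van Bijnen, et al. Cross-platform verification of intermediate scale quantum devices. \emph{Phys. Rev. Lett.} 124, 010504, 2020.

\bibitem[EW02]{EW02}
T.~Eggeling and R.~F. Werner. Hiding classical data in multipartite quantum states. \emph{Phys. Rev. Lett.} 89, 097905, 2002.

\bibitem[FRS{$^+$}20]{FRSCG20}
M.~Fanizza, M.~Rosati, M.~Skotiniotis, J.~Calsamiglia and V.~Giovannetti. Beyond the swap test: optimal estimation of quantum state overlap. \emph{Phys. Rev. Lett.} 124, 060503, 2020. arXiv:1906.10639.

\bibitem[GHYZ24]{GHYZ24}
W.~Gong, J.~Haferkamp, Q.~Ye and Z.~Zhang. On the sample complexity of purity and inner product estimation. arXiv:2410.12712, 2024.

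\bibitem[Har13]{Har13}
A.~W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

\bibitem[Har23]{Har23}
A.~W. Harrow. Approximate orthogonality of permutation operators, with application to quantum information. arXiv:2309.00715, 2023.

\bibitem[LW26]{LW26}
J.~Lee and C.~Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248, 2026.

\bibitem[Tsa11]{Tsa11}
M.~Tsang. Quantum nonlocality in weak-thermal-light interferometry. \emph{Phys. Rev. Lett.} 107, 270402, 2011. arXiv:1108.1829.

\end{thebibliography}

\end{document}
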